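# TWO TYPES OF FRACTIONAL DUALITY UNDER AN ORDERING CONE: THE FULL-RANK MAPS THAT ADMIT THEM

Claude

*Autonomous unpublished manuscript*

We study vector programs with objective $\Phi(h(x))$, ordered by a proper cone $K$. Multiobjective fractional programming is the case where $\Phi$ is a vector of ratios and $K$ is the orthant. For every $K$ we determine all full-rank $C^1$ maps $\Phi$ on an open convex set for which the Lagrangian and parametric dualities hold, both for minimisation and for maximisation. If $K$ is indecomposable and of dimension at least two, these maps form four families, built from roots of polynomials, their logarithms, their arctangents, and integrals on curves of genus one. We also determine the cones for which every such map is linear fractional with a single denominator. For polyhedral $K$, the Lagrangian duality alone leads to the same list.

## 1. Introduction

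Fractional programs have two classical duals. The Lagrangian dual of Bector [2] adds the constraints to the numerator. The parametric dual, studied by Schaible [16], rests on Dinkelbach's replacement of $f/l<\omega$ by $f-\omega l<0$ [9]. Weir [17] and Egudo [10] extended fractional duality to several ratios, and Boţ, Chares and Wanka [4] gave a conjugate form of the parametric dual. Coladas, Li and Wang [8] developed both types with matrix multipliers and pre-invex data for the order given by $\mathbb R^m_+$. They asked how the theory extends to other convex cones.

A vector of ratios with independent denominators is tied to the orthant (Remark 5.1). We therefore ask what replaces it for a given proper cone $K$. We write the objective as $\Phi\circ h$, where $h$ carries the data and $\Phi$ is a $C^1$ map of full rank. We then find every $\Phi$ for which both dualities hold, for minimisation and for maximisation (Theorem 6.1).

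The answer is governed by the linear dependencies among the extreme rays of the dual cone. Suppose that $K$ is indecomposable, that $m\ge2$, and that no hyperplane contains all but two of these rays. Then there are just two possibilities (Corollary 6.1).

* $\Phi=f/l$, with $f$ affine and one scalar affine denominator $l$. This is the case handled by the Charnes–Cooper transformation [6].
* In suitable coordinates, $K$ is given by inequalities $y_i\ge y_j$ along the arcs of a graph, where $y_0=0$, and $\Phi_i=\log(l_i/l_0)$ with affine $l_i$.

Corollary 6.2 describes exactly the cones for which only the first possibility occurs. For polyhedral cones, either duality alone singles out the same maps. So does the requirement that the sublevel sets of $\Phi$ be polyhedral (Theorem 5.1).

The closest earlier work comes from two subjects. Scalar pseudolinear functions and their flat level sets are classical [5, 7], and Benoist, Borwein and Popovici [3] reduced cone-quasiconvexity to scalar quasiconvexity. These results turn our question into a geometric one: which maps straighten prescribed families of parallel hyperplanes? Graf and Sauer [12] settled this for three families in the plane. The converse of Abel's theorem [13, 14] covers families bound by a single linear relation. Pirio [15] and Goldberg and Lychagin [11] showed that $m+2$ families in general position in dimension $m$ leave only projective maps. Artstein-Avidan and Slomka [1] treated a related problem for lines.

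Our contribution is the classification for an arbitrary set of directions, with no general position assumption. It occupies Section 6. Sections 3 and 4 use standard arguments to identify what each duality requires of $\Phi$.

## 2. Preliminaries

Throughout, $K\subset\mathbb R^m$ is a proper cone, that is, closed, convex, pointed and with nonempty interior. Its dual cone is $K^*$. The set $A$ consists of one nonzero vector on each extreme ray of $K^*$, and may be infinite. It spans $\mathbb R^m$, and no two of its elements are proportional.

The set $\Omega\subset\mathbb R^N$ is nonempty, open and convex. The map $\Phi:\Omega\to\mathbb R^m$ is $C^1$, and **$D\Phi(z)$ has rank $m$ for every $z\in\Omega$**. Put
$$u_a=a^T\Phi\quad(a\in A),\qquad \Omega_\omega=\{z\in\Omega\mid \Phi(z)\in\omega-\operatorname{int}K\}\quad(\omega\in\mathbb R^m).$$
The primal problem is
$$(\mathrm{VP})\qquad K\text{-minimise } F(x)=\Phi(h(x))\quad\text{subject to } g(x)\leqq0,\ x\in X',$$
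where $X'\subset\mathbb R^n$ is open and $h:X'\to\Omega$, $g:X'\to\mathbb R^p$ are $C^1$. Its feasible set is $X$. A vector $\omega$ is a *lower bound* if $h(X)\cap\Omega_\omega=\emptyset$. A point $\bar x\in X$ is *weakly efficient* if $F(\bar x)$ is a lower bound. The Slater condition means that $g(x^\circ)<0$ for some $x^\circ\in X'$.

**Definition 2.1.** Let $Q\subset\mathbb R^N$ be a closed convex cone with $\Omega-Q\subset\Omega$ and $D\Phi(z)Q\subset K$ for all $z$. The problem (VP), taken with $Q$, is *admissible* if for all $x,x'\in X'$ there is $\eta\in\mathbb R^n$ such that
$$h(x')-h(x)-Dh(x)\eta\in Q,\qquad g(x')-g(x)\geqq Dg(x)\eta. \tag{2.1}$$

Affine data are admissible with $Q=\{0\}$. If $c\in Q^*$, $\mu\geqq0$ and $c^TDh(x)+\mu^TDg(x)=0$, then (2.1) gives
$$c^Th(x')\ge c^Th(x)+\mu^Tg(x)\qquad\text{for all }x'\in X. \tag{2.2}$$

**Remark 2.1.** The setting of [8], with $C^1$ data and positive denominators, is obtained from $K=\mathbb R^m_+$, $h=(f,l)$, $Q=\mathbb R^m_+\times\{0\}$ and the *ratio map*
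$$\Phi(f,l)=(f_1/l_1,\dots,f_m/l_m),\qquad \Omega=\mathbb R^m\times\operatorname{int}\mathbb R^m_+.$$
Pre-invexity of $f$, $g$ and $\pm l$ with a common kernel implies (2.1).

**Definition 2.2.** The map $\Phi$ is *$K$-pseudoconvex* if
$$\Phi(z')-\Phi(z)\in-\operatorname{int}K\ \Longrightarrow\ D\Phi(z)(z'-z)\in-\operatorname{int}K.$$
It is *$K$-quasiconvex* if every $\Omega_\omega$ is convex. A scalar $C^1$ function is *flat* if its gradient never vanishes and its level sets are locally hyperplanes.

**Lemma 2.1.** *Let (VP) be admissible and satisfy the Slater condition. Let $\psi$ be a $C^1$ map on $X'$, let $O$ be an open convex set disjoint from $\psi(X)$, and let $\bar x\in X$ satisfy $\psi(\bar x)\in\operatorname{cl}O$. Then there are $c\ne0$ and $\mu\geqq0$ with*
$$c^TD\psi(\bar x)+\mu^TDg(\bar x)=0,\qquad \mu^Tg(\bar x)=0,\qquad c^Ty<c^T\psi(\bar x)\quad(y\in O).$$

*Proof.* No $d$ satisfies both $\psi(\bar x)+D\psi(\bar x)d\in O$ and $g(\bar x)+Dg(\bar x)d<0$. Otherwise $\bar x+td$ would be feasible, with image in $O$, for small $t>0$. Separation gives $(c,\mu)\ne0$ with $\mu\geqq0$, satisfying the first equation and
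$$c^Ty\le c^T\psi(\bar x)+\mu^Tg(\bar x)\qquad(y\in O).$$
Letting $y\to\psi(\bar x)$ gives $\mu^Tg(\bar x)=0$. If $c=0$, then (2.1) gives $\mu^Tg(x^\circ)\ge0$, which is impossible. So $c\neq0$, and the inequality is strict because $O$ is open. ∎

**Lemma 2.2.** *If $u$ is flat on $\Omega$, then $u(z')-u(z)$ and $\nabla u(z)^T(z'-z)$ have the same sign for all $z,z'\in\Omega$.*

*Proof.* If the derivative of $u$ along $[z,z']$ vanishes at a point, the segment lies locally in a level set. So the zero set of this derivative is open and closed. The derivative therefore vanishes everywhere or nowhere. ∎

We also quote two results.

**Lemma 2.3** [3]. *The sets $\{z\in\Omega\mid\Phi(z)\in\omega-K\}$ are convex for all $\omega\in\mathbb R^m$ if and only if every $u_a$ is quasiconvex.*

Shifting $\omega$ along a vector of $\operatorname{int}K$, and taking monotone unions and intersections, shows that this is equivalent to $K$-quasiconvexity as defined above.

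**Lemma 2.4** (Converse of Abel's theorem; [13], [14, Chapter 4]). *Let $\gamma_1,\dots,\gamma_d$ be germs of holomorphic curves in $\mathbb P^N(\mathbb C)$, $N\ge2$, meeting a hyperplane $H_0$ transversally at distinct points. Let $\nu_i$ be a nonzero holomorphic 1-form on $\gamma_i$. Suppose that the pull-backs of the $\nu_i$ by the maps $H\mapsto H\cap\gamma_i$ have sum zero near $H_0$. Then the $\gamma_i$ lie on a reduced algebraic curve of degree $d$, and the $\nu_i$ are restrictions of one abelian differential on it.*

An abelian differential is a section of the dualising sheaf. It is a rational form on each component. On an irreducible curve, the space of these differentials has dimension equal to the arithmetic genus.

## 3. Duality I

For an $N\times p$ matrix $U$, put $z=h(x)+Ug(x)$ and $L(x,U)=\Phi(z)$. The first dual is
$$(\mathrm{D1})\quad\begin{cases}K\text{-maximise}&L(x,U)\\ \text{subject to}&x\in X',\quad z\in\Omega,\quad D\Phi(z)U\,\mathbb R^p_+\subset K,\\ &\lambda^TD_xL(x,U)=0\ \text{ for some }\lambda\in K^*\setminus\{0\}.\end{cases}$$
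For the ratio map, with $U$ acting on the numerators, $L=F+\operatorname{diag}(l)^{-1}Ug$. This gives the problem (VFD1) of [8]. *Weak duality* means that every feasible value of the dual is a lower bound.

**Theorem 3.1.** *Weak duality holds between (VP) and (D1) for all admissible problems if and only if $\Phi$ is $K$-pseudoconvex. In that case, if an admissible problem satisfies the Slater condition and $\bar x$ is weakly efficient, then some $(\bar x,U)$ is weakly efficient for (D1), with $L(\bar x,U)=F(\bar x)$.*

*Proof.* Let $\Phi$ be $K$-pseudoconvex and let $(x,U)$ be dual feasible. Then $c=D\Phi(z)^T\lambda\in Q^*$ and $\mu=U^Tc\geqq0$. By (2.2),
$$\lambda^TD\Phi(z)(h(x')-z)\ge0\qquad(x'\in X).$$
Hence $F(x')-\Phi(z)\notin-\operatorname{int}K$.

Conversely, suppose that pseudoconvexity fails for $z,z'$. There is $\lambda\in K^*\setminus\{0\}$ such that $c=D\Phi(z)^T\lambda$ satisfies $c^T(z'-z)\ge0$. Choose $e$ with $D\Phi(z)e\in\operatorname{int}K$ and $c^Te=1$. Take $X'=\Omega$, $h(x)=x$ and $g(x)=c^T(z-x)$. Then $z'$ is primal feasible, and $(z,e)$ is dual feasible with value $\Phi(z)$. So weak duality fails.

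For the last assertion, apply Lemma 2.1 with $\psi=F$ and $O=F(\bar x)-\operatorname{int}K$. It gives multipliers $\lambda\in K^*\setminus\{0\}$ and $\mu$. Choose $e$ as above at $z=h(\bar x)$, and put $U=e\mu^T$. Then $Ug(\bar x)=0$, and $(\bar x,U)$ is dual feasible with value $F(\bar x)$. It is weakly efficient by weak duality. ∎

We say that $\Phi$ *admits duality I* if this weak duality holds for both $\Phi$ and $-\Phi$, that is, for minimisation and for maximisation.

## 4. Duality II

The second dual is
$$(\mathrm{D2})\quad\begin{cases}K\text{-maximise}&\omega\\ \text{subject to}&x\in X',\quad c\in Q^*,\quad \mu\geqq0,\quad c^TDh(x)+\mu^TDg(x)=0,\\ &c^Tz<c^Th(x)+\mu^Tg(x)\ \text{ for all }z\in\Omega_\omega.\end{cases}$$
For the ratio map and the orthant, take $c=(\lambda,-\operatorname{diag}(\omega)\lambda)$ with $\lambda\in\mathbb R^m_+\setminus\{0\}$. The last constraint becomes
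$$\sum_i\lambda_i\big(f_i(x)-\omega_il_i(x)\big)+\mu^Tg(x)\ge0.$$
This is the scalarised form of the second dual in [8].

By (2.2), every feasible value of (D2) is a lower bound of an admissible problem. We call (D2) *exact* if every lower bound is a feasible value.

**Theorem 4.1.** *The dual (D2) is exact for all admissible problems with compact $X$ that satisfy the Slater condition if and only if $\Phi$ is $K$-quasiconvex.*

*Proof.* Let $\Phi$ be $K$-quasiconvex and let $\omega$ be a lower bound. If $\Omega_\omega$ is empty, take $c=0$ and $\mu=0$. Otherwise let $\bar x$ minimise $\operatorname{dist}(h(x),\Omega_\omega)$ on $X$, with minimum $\rho$. Let $O$ be the sum of $\Omega_\omega$ and the closed ball of radius $\rho$ about the origin. Lemma 2.1 applies with $\psi=h$. The resulting $c$ lies in $Q^*$ because $\Omega_\omega-Q\subset\Omega_\omega$. Thus $\omega$ is a feasible value.

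Conversely, suppose that $z_0\in(\operatorname{conv}\Omega_\omega)\setminus\Omega_\omega$. The convex hull is open and $\Phi$ is an open map. So there is $z_1\in\operatorname{conv}\Omega_\omega$ with $\Phi(z_1)\in\Phi(z_0)+\operatorname{int}K$, and then $\Phi(z_1)\notin\omega-K$. Take $h(x)=x$, and let affine constraints define a small cube centred at $z_1$ and disjoint from $\Omega_\omega$. Then $\omega$ is a lower bound. If it were a feasible value, (2.2) would give $c^Tz<c^Tz_1$ on $\Omega_\omega$. This contradicts $z_1\in\operatorname{conv}\Omega_\omega$. ∎

We say that $\Phi$ *admits duality II* if this exactness holds for both $\Phi$ and $-\Phi$.

## 5. Relations between the two dualities

**Theorem 5.1.** *Consider the following statements.*

(a) *$\Phi$ admits duality II.*

(b) *Every $u_a$, $a\in A$, is flat.*

(c) *$\Phi$ admits duality I.*

(d) *For every $\omega$, the set $\{z\in\Omega\mid\Phi(z)\in\omega-K\}$ is the intersection of $\Omega$ with a convex polyhedron.*

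*Then* (a)$\Leftrightarrow$(b)$\Rightarrow$(c). *If $K$ is polyhedral, all four statements are equivalent.*

*Proof.* By Theorem 4.1 and Lemma 2.3, (a) says that all $\pm u_a$ are quasiconvex. In that case the level sets of $u_a$ are convex $C^1$ hypersurfaces, so $u_a$ is flat. The converse follows from Lemma 2.2.

Assume (b) and fix $z$. By Lemma 2.2, the open map $z'\mapsto D\Phi(z)(z'-z)$ sends the open set $\Omega_{\Phi(z)}$ into $-K$, hence into $-\operatorname{int}K$. The same argument applies to $-\Phi$. This proves (c).

Now let $K$ be polyhedral and assume (c). By Theorem 3.1, openness and continuity,
$$\Phi(z')-\Phi(z)\in K\ \Longrightarrow\ D\Phi(z)(z'-z)\in K\ \text{ and }\ D\Phi(z')(z'-z)\in K. \tag{5.1}$$
Fix $a$ and $z_0$. We may assume $N\ge2$. Since $a$ defines a facet of $K$, there is $v\neq0$ with $\nabla u_a(z_0)^Tv=0$ and $\nabla u_b(z_0)^Tv>0$ for all $b\in A\setminus\{a\}$.

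Write the level set of $u_a$ near $z_0$ as the graph of a $C^1$ function $\varphi$ over its tangent hyperplane, with $u_a$ increasing upwards. Restrict $\varphi$ to a line whose direction is close to $v$, with parameter $s$. Near $z_0$, all $u_b$ with $b\ne a$ increase along the chords of this part of the graph, so (5.1) applies to their endpoints. For $s<s'$ it gives
$$M(s,s'):=\frac{\varphi(s')-\varphi(s)}{s'-s}\ge\max\{\varphi'(s),\varphi'(s')\}.$$
Then $\partial_sM=(M-\varphi'(s))/(s'-s)\ge0$, whence $M(s,s')\le\varphi'(s')$. Equality follows, so $\varphi$ is affine on the line. The second distributional derivative of $\varphi$ thus vanishes in an open set of directions. Hence $\varphi$ is affine, which proves (b).

Finally, (b) implies (d) by Lemma 2.2. Assume (d), and take $\omega-\Phi(z_0)$ in the relative interior of the facet defined by $a$. Near $z_0$, the polyhedron in (d) coincides with $\{u_a\le u_a(z_0)\}$. It also coincides with its tangent cone at $z_0$, which is a half-space. This gives (b). ∎

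**Remark 5.1.** Let $\Phi$ be the ratio map, and suppose that $a\in A$ has two nonzero entries, say $a_1,a_2$. The set where $u_a=0$ and $f_3=\dots=f_m=0$ is given by $a_1f_1l_2+a_2f_2l_1=0$, and is not convex. Thus the ratio map admits duality II only when $K$ is one of the coordinate orthants.

**Remark 5.2.** For nonpolyhedral cones, (c) need not imply (a). Take the positive semidefinite cone and $\Phi(Z)=-Z^{-1}$ on positive definite $2\times2$ matrices. Both $\Phi(Z')-\Phi(Z)$ and $Z^{-1}(Z'-Z)Z^{-1}$ are positive definite exactly when $Z'-Z$ is, and likewise for negative definiteness. So (c) holds. However, $(Z^{-1})_{11}$ is not flat.

## 6. The maps that admit both dualities

By Theorem 5.1, $\Phi$ admits both dualities exactly when every $u_a$ is flat.

A *circuit* is a minimal linearly dependent subset of $A$. Its linear relation is unique up to a factor, and such relations span all linear relations in $A$. Join two elements of $A$ when they lie in a common circuit. The spans of the resulting connected classes are independent, so $K$ is a product with one factor for each class. We call $K$ *indecomposable* if there is only one class.

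Flatness can be checked factor by factor, and a one-dimensional factor allows any flat function. It therefore suffices to treat indecomposable cones with $m\ge2$.

In the next four propositions, $K$ is such a cone, every $u_a$ is flat, and we work with germs at an arbitrary point $z_0\in\Omega$. By the rank assumption, the gradients of the $u_a$ satisfy at each point exactly the linear relations of $A$. Flatness is unaffected by multiplying elements of $A$ by nonzero numbers of either sign, and we do so freely.

**Proposition 6.1.** *Every $u_a$ is real analytic.*

*Proof.* We use power sums, a classical device in connection with Lemma 2.4. Each element of $A$ lies in a circuit. After rescaling, write the relation of that circuit as $u_1+\dots+u_d=0$. Choose coordinates $z=(s,y)$ centred at $z_0$ with all $\partial_su_i\ne0$.

For a direction $e$, put $\tau_i=\partial_eu_i/\partial_su_i$. By flatness, $\tau_i=T_i(u_i)$ for a continuous function $T_i$. The $C^1$ functions
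$$V_k=\sum_i\int^{u_i}T_i(w)^k\,dw$$
satisfy $\partial_sV_{k+1}=\partial_eV_k$, and $V_0$ is constant. Hence $\partial_s^kV_k=0$ as a distribution for $k\ge1$. Being continuous, $V_k$ is then polynomial in $s$ for each fixed $y$. So
$$\sigma_k=\partial_sV_k=\sum_i\tau_i^k\,\partial_su_i$$
is a polynomial on the $s$-axis for every $k\geq0$.

For $e$ outside finitely many hyperplanes, the $\tau_i$ are distinct near $z_0$. The matrix $(\sigma_{j+k})_{0\le j,k<d}$ is then invertible, since it equals $W\operatorname{diag}(\partial_su_i)W^T$ with $W$ a Vandermonde matrix. The coefficients of $\prod_i(t-\tau_i)=t^d+\sum_{j<d}c_jt^j$ solve
$$\sum_{j<d}c_j\sigma_{j+k}=-\sigma_{d+k}\qquad(0\le k<d).$$
They are therefore analytic on the axis. So are the simple roots $\tau_i$ and, by inverting $W$, the derivatives $\partial_su_i$.

Let $e$ run through a basis of such directions. Then both $u_i(s,0)$ and the level hyperplane through $(s,0)$ depend analytically on $s$. The implicit function theorem shows that $u_i$ is analytic. ∎

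Let $E$ be the space of complex affine functions on $\mathbb C^N$. Each point $z$ defines a hyperplane $H_z=\{[\ell]\mid\ell(z)=0\}$ in $\mathbb P(E)$. The equations of the level hyperplanes $\{u_a=w\}$ form an analytic arc $\gamma_a(w)$ in $\mathbb P(E)$. Differentiating $\gamma_a(u_a(z))(z)=0$ shows that this arc is immersed and transversal to $H_z$.

Write $\pi_a(z)=\gamma_a(u_a(z))$ for the point of intersection. For fixed $z$, these points are distinct for distinct $a$. If $\sum_{a\in C}c_aa=0$ is the relation of a circuit $C$, Lemma 2.4 applies to the complexified arcs with the forms $c_a\,dw$. In particular, each $\gamma_a$ lies on an irreducible algebraic curve.

A *block* is a maximal subset $B\subset A$ whose arcs lie on the same irreducible curve. We denote this curve by $Z_B$.

**Proposition 6.2.** *Every circuit is a union of blocks. The curve $Z_B$ has degree $|B|$ and spans a projective space of dimension $\operatorname{rank}B$. After rescaling $A$, every linear relation has coefficients that are constant on each block, and there is a rational form $\nu_B$ on $Z_B$ with*
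$$du_a=\pi_a^*\nu_B\qquad(a\in B).$$

*Proof.* The curve $Z$ given by Lemma 2.4 for a circuit $C$ has degree $|C|$. Its components through the arcs are not contained in $H_{z_0}$, and they meet it in the $|C|$ distinct points $\pi_a(z_0)$. By Bézout's theorem there are no other components or intersection points, and these points are smooth on $Z$.

If $B$ meets $C$ and $b\in B$, then $\pi_b(z_0)\in Z\cap H_{z_0}$, so $b\in C$. It also follows that $Z_B\cap H_{z_0}$ consists of the $|B|$ simple points $\pi_b(z_0)$, $b\in B$. Thus $\deg Z_B=|B|$.

These points span a hyperplane in the span of $Z_B$. Otherwise some hyperplane of that span would contain them and one further point of $Z_B$, contrary to Bézout's theorem. The points have the same linear dependencies as $B$, which gives the dimension.

The differential in Lemma 2.4 restricts to a rational form on $Z_B$ whose pull-backs are $c_a\,du_a$. Forms obtained from two circuits containing $B$ are proportional on one arc, hence on $Z_B$. So the two coefficient vectors are proportional on $B$, and one rescaling makes them all constant there. ∎

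We keep this scaling and put $w_B=\sum_{a\in B}u_a$.

If $B$ is linearly independent and $k=|B|$, then $Z_B$ has degree $k$ and spans a $\mathbb P^k$. It is therefore a rational normal curve. It is real and has real points, so it has a parametrisation
$$t\mapsto P_B(\cdot,t)=P_0+P_1t+\dots+P_kt^k$$
with linearly independent real affine functions $P_j$. The points $\pi_a(z)$, $a\in B$, correspond to real simple roots $t_a(z)$ of $P_B(z,t)$. We choose the parameter so that these roots are finite.

**Proposition 6.3.** *Let $B$ be an independent block with $k\ge2$. After a real Möbius change of $t$,*
$$u_a=c\,\psi(t_a)+\mathrm{const}\qquad(a\in B), \tag{6.1}$$
*where $c\ne0$ and $\psi(t)$ is one of $t$, $\log|t|$, $\arctan t$. Both $c$ and $\psi$ are common to the block.*

*Proof.* Write $\nu_B=dt/\chi(t)$. The real rational function $\chi$ is finite and nonzero at the roots. The map $\Pi(z)=P_B(z,\cdot)/P_k(z)$ into the space of monic polynomials is a projective submersion. The $u_a$, $a\in B$, being functions of the respective roots, form local coordinates on that space.

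Take a circuit $C\supset B$, and fix the values of $u_a$ for $a\in C\setminus B$. This defines locally an affine subspace, on which $w_B$ is constant. The map $(u_a)_{a\in B}$ has rank $k-1$ on this subspace, because $C$ has only one relation. The image of the subspace under $\Pi$ thus fills a level hypersurface of $w_B$ locally. Since $\Pi$ is projective, $w_B$ is flat as a function of the monic polynomial.

Now freeze all roots except two, $t_1$ and $t_2$, and move these by $\dot t_1=\chi(t_1)$, $\dot t_2=-\chi(t_2)$. This keeps $w_B$ constant, so $q=(t-t_1)(t-t_2)$ moves on a straight line. Put $\delta=t_1-t_2$ and $\chi_i=\chi(t_i)$. Then
$$\dot q(t_1)=-\chi_1\delta,\qquad \ddot q(t_1)=-\chi_1\chi_1'\delta-2\chi_1\chi_2,$$
$$\dot q(t_2)=-\chi_2\delta,\qquad \ddot q(t_2)=\chi_2\chi_2'\delta-2\chi_1\chi_2.$$
Since $\ddot q$ is proportional to $\dot q$,
$$\big(\chi'(t_1)+\chi'(t_2)\big)(t_1-t_2)=2\big(\chi(t_1)-\chi(t_2)\big)$$
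on an open set of pairs. Differentiating twice in $t_1$ gives $\chi'''=0$.

Hence $\nu_B$ has one double pole, two simple real poles, or two simple conjugate poles on $\mathbb P^1$. A real Möbius change turns it into $c\,dt$, $c\,dt/t$ or $c\,dt/(1+t^2)$. The roots avoid the poles, and in the last case a rotation of the projective line keeps them finite. ∎

When (6.1) holds, Vieta's formulae show that $w_B/c$ equals, up to an additive constant,
$$-P_{k-1}/P_k,\qquad \log|P_0/P_k|,\qquad\text{or}\qquad \arg P_B(\cdot,\sqrt{-1}), \tag{6.2}$$
respectively.

Call $w$ a *pencil function* if $\theta(w)=\ell/\ell'$ for independent real affine functions $\ell,\ell'$ and an analytic $\theta$ with $\theta'\ne0$. The level hyperplanes of $w$ determine the span of $\ell,\ell'$, so $\theta$ is unique up to a Möbius map. The Schwarzian derivative
$$S(w)=\Big(\frac{\theta'''}{\theta'}-\frac32\Big(\frac{\theta''}{\theta'}\Big)^2\Big)\circ w$$
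is therefore well defined, and $S(cw+\mathrm{const})=S(w)/c^2$.

The functions in (6.2) are pencil functions with $S=0$, $-1/2$ and $2$, respectively. If $|B|=1$, then $Z_B$ is a line, so $w_B$ is again a pencil function.

**Proposition 6.4.** *Suppose that all blocks are independent. Let $\sum_{j=1}^rc_jw_{B_j}=0$ be the relation of a circuit with blocks $B_1,\dots,B_r$. Then the functions $S(c_jw_{B_j})$ all equal one constant. If $r\ge3$, this constant is nonpositive.*

*Proof.* Put $w_j=c_jw_{B_j}$ and $S_j=S(w_j)$. If $r=2$, then $w_1=-w_2$, so $S_1=S_2$. A circuit has at least three elements, so Proposition 6.3 applies to one of the two blocks and shows that this function is constant.

Let $r\ge3$ and fix a point $z$. Normalise $\theta_j$ by a Möbius map so that $\theta_j(w_j(z)+s)=s+S_js^3/6+O(s^4)$. The corresponding ratio at $z+v$ is $\xi_j(v)/(1+\zeta_j(v))$, where $\xi_j=dw_j(z)$ and $\zeta_j$ is a linear form. Thus
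$$w_j(z+v)-w_j(z)=\xi_j-\xi_j\zeta_j+\xi_j\zeta_j^2-\tfrac16S_j\xi_j^3+O(|v|^4).$$
The only relation among the $\xi_j$ is $\sum\xi_j=0$. Choose any three indices, say $1,2,3$. Restrict to a plane on which $\xi_1,\xi_2$ are independent and $\xi_j=0$ for $j>3$. Comparing terms of degrees one, two and three gives
$$\sum_{j=1}^3\xi_j=0,\qquad\sum_{j=1}^3\xi_j\zeta_j=0,\qquad\sum_{j=1}^3\xi_j\zeta_j^2=\frac16\sum_{j=1}^3S_j\xi_j^3.$$
The first two identities imply $\zeta_1-\zeta_3=\kappa\xi_2$ and $\zeta_2-\zeta_3=-\kappa\xi_1$ for some real $\kappa$. They then give
$$\sum_{j=1}^3\xi_j\zeta_j^2=\sum_{j=1}^3\xi_j(\zeta_j-\zeta_3)^2=-\kappa^2\xi_1\xi_2\xi_3=-\frac{\kappa^2}{3}\sum_{j=1}^3\xi_j^3.$$
The three cubes are linearly independent, so $S_1=S_2=S_3=-2\kappa^2$.

Hence all $S_j$ agree and are nonpositive at every point. Their common value is a function of $w_1$ alone and also of $w_2$ alone. Since $dw_1$ and $dw_2$ are independent, it is constant. ∎

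We can now prove the main theorem. A *circulation* in a directed graph is a finitely supported assignment of real numbers to the arcs with zero net flow at every vertex.

**Theorem 6.1.** *Let $K$ be indecomposable, let $m\ge2$, and let $\Phi$ be a full-rank $C^1$ map. Then $\Phi$ admits both dualities if and only if, at each point of $\Omega$, there are constants $\alpha_a\neq0$ and $\beta_a$ for which the germs*
$$v_a=\alpha_a\,a^T\Phi+\beta_a\qquad(a\in A)$$
*have one of the forms* (A)–(D) *below. Every such $\Phi$ is real analytic.*

*In* (A)–(C), *the set $A$ is partitioned into linearly independent blocks $B$, and every linear relation among the $\alpha_aa$ has coefficients that are constant on each block. We put $b_B=\sum_{a\in B}\alpha_aa$. The functions $t_a(z)$, $a\in B$, are the roots, all real and simple, of a polynomial $P_B(z,t)$ of degree $|B|$ in $t$ whose coefficients are real affine functions of $z$.*

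(A) *$v_a=t_a$, and*
$$P_B(z,t)=l(z)\,t^{|B|}-b_B^Tf(z)\,t^{|B|-1}+\cdots,$$
*where the affine function $l$ and the affine map $f:\mathbb R^N\to\mathbb R^m$ are the same for all blocks.*

(B) *$v_a=\log|t_a|$. The blocks are the arcs of a connected directed graph whose circulations are exactly the linear relations among the $b_B$. Each vertex $i$ carries an affine function $l_i$. If $B$ goes from $i$ to $j$, the constant and leading coefficients of $P_B$ are nonzero multiples of $l_i$ and $l_j$, respectively.*

(C) *$v_a=\arctan t_a$. All the $b_B$ are equal, and the complex affine functions $P_B(\cdot,\sqrt{-1})$ are proportional.*

(D) *$A$ is a single circuit, and $v_a(z)=\int^{\pi_a(z)}\nu$. Here $\nu$ is an abelian differential on an irreducible real curve $Z\subset\mathbb P(E)$ of degree $m+1$ and arithmetic genus one. The $\pi_a(z)$ are the points of $Z\cap H_z$, all real and distinct.*

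*Proof.* In each of the four forms, $v_a$ is locally constant on a hyperplane through any given point $z$. This is the hyperplane with equation $P_B(\cdot,t_a(z))$ or $\pi_a(z)$. Since $\nabla v_a\ne0$, the function is flat. Sufficiency follows from Theorem 5.1.

Conversely, let every $u_a$ be flat. Then $\Phi$ is analytic by Proposition 6.1.

Suppose first that some block $B$ is dependent. It contains a circuit, so by Proposition 6.2 it is a circuit and no other circuit meets it. Indecomposability gives $A=B$. The curve $Z_B$ has degree $m+1$ and spans a $\mathbb P^m$, so Castelnuovo's bound shows that its arithmetic genus is at most one. It carries a nonzero abelian differential, so the genus is one. This is (D).

Suppose now that all blocks are independent. By Proposition 6.4 and indecomposability, the $S(w_B)$ are constants, and they are all zero, all negative or all positive. A function with constant Schwarzian derivative is a Möbius transform of $w$, $e^{w/c}$ or $\tan(w/c)$. Therefore (6.1) also holds for blocks with one element, and $\psi$ is the same for all blocks. Rescale each block so that $c=1$.

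*The zero case.* By (6.2), each $w_B$ is a ratio of affine functions whose denominator is the leading coefficient of $P_B$. In the relation of a circuit, homogenise and collect the terms with proportional denominators. Each collected fraction must be constant, since no other can cancel its pole. Each group thus gives a linear relation in $A$, and minimality of the circuit leaves only one group. By indecomposability all leading coefficients are proportional, and we normalise them to a single $l$.

Translate $t$ in each block so that $\sum_{a\in B}\beta_a=0$. Then $l\,b_B^T\Phi$ is minus the coefficient of $t^{|B|-1}$ in $P_B$. The vectors $b$ for which $l\,b^T\Phi$ is affine form a subspace. Extending the map $b\mapsto l\,b^T\Phi$ linearly from this subspace to $\mathbb R^m$, with values in the affine functions, gives $f$. This is (A).

*The negative case.* Take as vertices the proportionality classes of the constant and leading coefficients of the $P_B$, with representatives $l_i$. Orient the blocks as in (B). By (6.2),
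$$\sum_Bc_Bw_B=\sum_in_i\log|l_i|+\mathrm{const},$$
where $n_i$ is the net flow out of $i$. As $\sum n_i=0$, we may homogenise. The forms $dl_i/l_i$ then have distinct polar hyperplanes, so the sum is constant exactly when every $n_i$ vanishes. Thus the relations among the $b_B$ are the circulations. The graph is connected by indecomposability. This is (B).

*The positive case.* By Proposition 6.4, every circuit has two blocks, and its two coefficients have equal absolute values. So all $b_B$ agree up to sign. Changing the signs of $t$ and of the $\alpha_a$ in some blocks makes them equal.

By (6.2), any two of the functions $R_B=P_B(\cdot,\sqrt{-1})$ then have arguments differing by a constant. Hence $R_B\overline{R_{B'}}$ is proportional to $\overline{R_B}R_{B'}$. The real and imaginary parts of $R_B$ are independent, so unique factorisation makes $R_B$ proportional to $R_{B'}$. This is (C). ∎

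**Remark 6.1.** The list is constructive. Given data as in (A)–(D), the $v_a$ satisfy every linear relation among the $\alpha_aa$ up to constants, by (6.2) or by Abel's theorem. They therefore define a map $\Phi$, which admits both dualities on any open convex set where it is defined and has full rank.

Call $K$ a *graph cone* if, in suitable linear coordinates, every element of $A$ is a multiple of some $e_i-e_j$, where $0\le i,j\le m$ and $e_0=0$. Such a cone is defined by inequalities $y_i\ge y_j$. Call two elements of $A$ a *series pair* if all the other elements lie in a hyperplane through the origin.

In cases (B), (C) and (D), $K$ is a graph cone. In (B), replace each arc $B$ by a directed path with $|B|$ arcs. In (C), do the same with parallel arcs between two vertices. In (D), take a cycle. The circulations of the resulting connected graph are the linear relations of the suitably rescaled set $A$. Hence $A$ is linearly equivalent, after rescaling, to the set of incidence vectors of that graph.

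**Corollary 6.1.** *Let $K$ be indecomposable, with $m\ge2$ and no series pair. A full-rank $C^1$ map $\Phi$ admits both dualities if and only if one of the following holds on $\Omega$.*

(i) *$\Phi=f/l$, where $f$ is an affine map and $l$ is a positive affine function.*

(ii) *In some linear coordinates exhibiting $K$ as a graph cone, $\Phi_i=\log(l_i/l_0)$ for positive affine functions $l_0,\dots,l_m$.*

*Proof.* In both cases every $u_a$ is flat.

Conversely, suppose that $a\ne b$ lie in one block. Every circuit containing $a$ contains $b$, so $a$ is not in the span of $A\setminus\{a,b\}$. This would give a series pair. Hence all blocks have one element, which excludes (C) and (D).

Cases (A) and (B) give $l\Phi=f$ and $l_0e^{\Phi_i}=l_i$ near a point, after absorbing constants. By analyticity these identities hold on $\Omega$. If $l$ or $l_0$ vanished in $\Omega$, it would divide the corresponding right-hand sides, and $\Phi$ would be constant. So the denominator has constant sign, which we may take to be positive. ∎

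For example, let $K\subset\mathbb R^5$ be defined by the nine inequalities $y_i\ge y_j$ with $i\in\{3,4,5\}$, $j\in\{0,1,2\}$ and $y_0=0$. Its graph is $K_{3,3}$. The corollary applies, and both alternatives occur.

**Corollary 6.2.** *For a proper cone $K$, the following are equivalent.*

(i) *Every full-rank $C^1$ map admitting both dualities has the form $f/l$, with $f$ affine and $l$ a scalar affine function.*

(ii) *$K$ is indecomposable, is not a graph cone, and has no series pair.*

*For polyhedral $K$, the same holds with duality I alone in* (i).

*Proof.* A half-line is a graph cone, so (ii) implies $m\ge2$, and (i) follows from Corollary 6.1. For the converse we give a counterexample to (i) in each excluded case.

If $K$ is a product, take $\Phi(z',z'')=(z'/(1+z'_1),z'')$ near the origin. If $K$ is a graph cone, take $\Phi_i=\log z_i$.

Finally, let $K$ be indecomposable with a series pair $a,b$. Choose $e\ne0$ orthogonal to $A\setminus\{a,b\}$. Since $A$ spans $\mathbb R^m$ and every element lies in a circuit, neither $a$ nor $b$ is orthogonal to $e$. Rescale so that $a^Te=1$ and $b^Te=-1$. Let $\Phi$ be the inverse, on a small ball about the origin, of
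$$y\mapsto y+(a^Ty)(b^Ty)e.$$
This quadratic map is not projective, so neither is $\Phi$. For $c\perp e$ we have $c^T\Phi(z)=c^Tz$. In particular $u_a+u_b=(a+b)^Tz$, and hence
$$a^Tz=u_a+u_a\big((a+b)^Tz-u_a\big),\qquad b^Tz=u_b-u_b\big((a+b)^Tz-u_b\big).$$
For fixed small values of $u_a$ or $u_b$, these are equations of hyperplanes. Thus $u_c$ is flat for every $c\in A$.

The last assertion follows from Theorem 5.1. ∎

**Remark 6.2.** The classification of flat families $(u_a)_{a\in A}$ used only that $A$ spans $\mathbb R^m$ and has no proportional elements. For $N=m$, it therefore describes all local $C^1$ linearisations of the web of parallel hyperplanes with any such set of normals.

## 7. Conclusion

For every proper cone, we have listed the full-rank $C^1$ maps for which both dualities hold for minimisation and maximisation. For indecomposable cones of dimension at least two, anything beyond a single denominator requires a graph cone or a series pair.

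Two problems are not settled here. The first is to classify the maps that admit duality I alone for an arbitrary nonpolyhedral cone. Remark 5.2 shows that the list can then be longer. The second is to remove the rank assumption, in which case the gradients of the $u_a$ satisfy more relations than $A$ does.
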